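\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\loc}{\mathrm{loc}}

\title{A two-time-scale proof of disturbance-to-state stabilization by output
feedback for a feedforward ODE cascaded with a reaction-diffusion equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a chain of integrators with a locally Lipschitz feedforward
nonlinearity of linear growth, driven through a $1$-d reaction-diffusion
equation and subject to in-domain and Neumann boundary disturbances. Only the
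first ODE component and one boundary value of the PDE are measured. Benabdallah
and Dlala gave an observer-based feedback that makes this cascade globally
exponentially input-to-state stable when a scaling parameter $r$ is large.

We give a short proof of their theorem. For large $r$ the ODE is slow and the
PDE is fast. Once the steady state of the PDE is subtracted, one Green identity
and one Lyapunov function suffice. The proof also shows that the coupled ODE-PDE
backstepping kernels contribute only a term of order $1/r$ to the feedback, and
that this term may be omitted for large $r$.
\end{abstract}

\noindent\textit{Key words:} ODE-heat cascade; Input-to-state stability; Output
feedback; Singular perturbation; Backstepping.

\section{Introduction}

Input-to-state stability (ISS), introduced by Sontag \cite{Sontag}, bounds the
state of a system by a decaying function of the initial state plus a function of
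the size of the input. For partial differential equations the theory must also
accommodate inputs acting on the boundary, through unbounded operators; see
\cite{KK,MP}.

For an ODE actuated through a heat equation, the usual design is a backstepping
transformation of the joint state \cite{Krstic09,TangXie}. ISS has been obtained
for linear cascades in \cite{ZWG}, and for linear time-varying systems under
state feedback in \cite{BZZZ}. Output feedback for a nonlinear cascade without
disturbances is treated in \cite{Chang}. Benabdallah and Dlala
\cite[Theorem~12]{BD} combine a feedforward nonlinearity, output feedback and
four disturbances. Their proof is the only one known to us. It uses a Riesz basis
and admissibility estimates, two backstepping transformations and their inverses,
two successive approximation arguments, and a composite Lyapunov function with
three weights and six sign conditions.

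In this paper we reprove that theorem without compensating the ODE-PDE coupling.
We rely on two observations. First, the scaling in the controller makes the ODE
evolve at speed $1/r$. The PDE therefore stays near a steady state determined by
the ODE, and every cross term is small compared with the dissipation. Second, the
PDE observer error is governed by the adjoint of the operator that governs the
controlled PDE, with a different value of one parameter. Hence, if $Q$ is a
Lyapunov operator for the latter, then $Q^{-1}$ is one for the former. The only
substantial result that we quote is Lions' existence theorem for linear parabolic
equations, which says nothing about stability.

We proceed in three steps. Section~\ref{sec:problem} states the problem,
Section~\ref{sec:wp} constructs solutions, and Section~\ref{sec:stab} describes
the controller and proves the main result, Theorem~\ref{thm:main}.
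Section~\ref{sec:concl} concludes. Three short auxiliary proofs are given in the
Appendix.

\section{Problem statement}\label{sec:problem}

\subsection{Problem formulation}

The plant, with control $U(t)\in\R$ and state $X(t)\in\R^n$,
$u(\cdot,t)\in L^2(0,1)$, is
\begin{equation}\label{plant}
\begin{aligned}
\dot X&=AX+Bu(0,t)+f(X)+B_1d_1(t),\\
u_t&=u_{xx}+cu+d_2(x,t),\qquad x\in(0,1),\\
u_x(0,t)&=d_3(t),\qquad u_x(1,t)=U(t)+d_4(t).
\end{aligned}
\end{equation}
Here $AX=(X_2,\dots,X_n,0)^T$, $B=(0,\dots,0,1)^T$, the constant $c\in\R$ is
arbitrary, and $B_1\in\R^n$ is unknown. The measured output is $(CX(t),u(1,t))$,
where $C=(1,0,\dots,0)$.

We write $\|\cdot\|$ and $\|\cdot\|_1$ for the norms of $L^2=L^2(0,1)$ and
$H^1=H^1(0,1)$. Brackets $\ip{\cdot}{\cdot}$ denote the $L^2$ inner product and
the duality pairing that extends it, also on product spaces. The time argument is
usually omitted, so that $u(1)$ means $u(1,t)$. Boundary values are always
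estimated by Agmon's inequality
\begin{equation}\label{agmon}
\max_{[0,1]}v^2\le\|v\|^2+2\|v\|\,\|v'\|\le3\|v\|\,\|v\|_1 .
\end{equation}

\subsection{Assumptions and discussion}

\begin{assum}\label{ass:d}
The disturbances are measurable, and
\[
D(t)=|B_1d_1(t)|+\|d_2(\cdot,t)\|+|d_3(t)|+|d_4(t)|
\]
belongs to $L^2_\loc([0,\infty))$.
\end{assum}

\begin{assum}\label{ass:f}
The map $f:\R^n\to\R^n$ is locally Lipschitz and, for a known $\theta>0$,
\[
|f_i(X)|\le\theta\sum_{j=i+2}^n|X_j|,\qquad X\in\R^n,\quad 1\le i\le n,
\]
where empty sums are zero.
\end{assum}

\begin{rem}
This is the setting of \cite{BD}. Local square integrability is a hypothesis of
the well-posedness result there (Theorem~6); we do not need local boundedness.
The local Lipschitz property is not among the numbered assumptions of \cite{BD},
but it is invoked in Appendix~A of that paper. We too use it only for existence
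and uniqueness.
\end{rem}

\begin{rem}
The tools below are known. The observer, the feedback and the scaling of the ODE
are taken from \cite{BD}, which builds on \cite{Chang}. The Bessel kernel and the
duality between controller and observer kernels are due to Smyshlyaev and Krstic
\cite{SK04,SK05}. Subtracting a quasi-steady state and adding a slow and a fast
Lyapunov function is the classical singular perturbation method \cite{KKO}. It is
used for PDE boundary control in \cite{VK,Krstic26}, and for slow ODEs coupled
with fast infinite-dimensional systems in \cite{Marx}. Our contribution is to
recognize the closed loop of \cite{BD} as a system of this type and to derive the
theorem from that fact.
\end{rem}

\section{Well-posedness}\label{sec:wp}

Let $\cH=\R^n\times L^2$ and $\cV=\R^n\times H^1$. Neumann conditions are
understood in the weak sense. Thus the PDE in \eqref{plant} means that, for all
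$\varphi\in H^1$,
\begin{equation}\label{weak}
\ip{u_t}{\varphi}+\ip{u_x}{\varphi'}-c\ip{u}{\varphi}
=\ip{d_2}{\varphi}+(U+d_4)\varphi(1)-d_3\varphi(0).
\end{equation}
To treat the plant and the closed loop together, let $\mathbb H=\cH^j$ and
$\mathbb V=\cV^j$, with $j=1$ or $j=2$. For $z\in\mathbb V$, let $z_x$ be the
derivative of its function components, and let $|z|_\infty$ be the largest
absolute value taken by any of its components. Consider the equation
\begin{equation}\label{abstract}
\ip{\dot z}{\zeta}+\ip{z_x}{\zeta_x}+b(z,\zeta)=\ip{F(z)+G(t)}{\zeta},
\qquad\zeta\in\mathbb V,
\end{equation}
and the space
$W=L^2_\loc([0,\infty);\mathbb V)\cap H^1_\loc([0,\infty);\mathbb V')$.

\begin{thm}\label{thm:wp}
Let $b$ be a bilinear form on $\mathbb V$ and let $F:\mathbb H\to\mathbb H$ be
Lipschitz on bounded sets. Suppose that, for some $\kappa_0>0$,
\[
|b(z,\zeta)|\le\kappa_0|z|_\infty|\zeta|_\infty,\qquad
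\|F(z)\|_{\mathbb H}\le\kappa_0\|z\|_{\mathbb H},\qquad
G\in L^2_\loc([0,\infty);\mathbb V').
\]
Then, for every initial state in $\mathbb H$, equation \eqref{abstract} has a
unique mild solution $z\in C([0,\infty);\mathbb H)$. It belongs to $W$ and
satisfies \eqref{abstract} for almost every $t$.
\end{thm}

The proof is in Appendix~\ref{app:wp}. Under Assumptions~\ref{ass:d}
and~\ref{ass:f}, the theorem applies to \eqref{plant} for every
$U\in L^2_\loc([0,\infty))$, with $F(X,u)=(f(X),0)$ and with $U$ and the
disturbances collected in $G$.

\section{Global exponential disturbance-to-state stabilization}\label{sec:stab}

\begin{defn}
A dynamic output feedback achieves \emph{global exponential disturbance-to-state
stabilization} of \eqref{plant} if the closed loop has a unique global mild
solution $z$ for every initial state and all disturbances satisfying
Assumption~\ref{ass:d}, and if there are constants $\kappa_1,\kappa_2,\omega>0$
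such that all these solutions satisfy
\begin{equation}\label{iss}
\|z(t)\|\le\kappa_1e^{-\omega t}\|z(0)\|+\kappa_2\sup_{0\le\tau\le t}D(\tau),
\qquad t\ge0,
\end{equation}
in the norm of the joint state space of the plant and the controller.
\end{defn}

The pair $(A,B)$ is controllable and $(C,A)$ is observable. Fix any gains $K$,
$L$, $\eta$, $q_2$ such that
\begin{equation}\label{gains}
A+BK\ \text{and}\ A+LC\ \text{are Hurwitz},\qquad \eta>0,\qquad
\mu:=q_2-c/2>0 .
\end{equation}
The one remaining parameter is $r\ge1$. Put
$D_r=\operatorname{diag}(r^{-1},\dots,r^{-n})$ and
$\Delta_r=\operatorname{diag}(r^{-n},\dots,r^{-1})$.

All kernels will be expressed through the entire functions
\[
J(x,y)=\sum_{j\ge0}\frac{(c/4)^j(x^2-y^2)^j}{(j!)^2},\qquad g=J_x .
\]
Since $(\partial_x^2-\partial_y^2)(x^2-y^2)^j=4j^2(x^2-y^2)^{j-1}$, they satisfy
\begin{align}
J_{xx}-J_{yy}&=cJ,& J(x,x)&=1,& J_y(x,0)&=0,\label{J}\\
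g_{xx}-g_{yy}&=cg,& g(x,x)&=cx/2,& g_y(x,0)&=0.\label{g}
\end{align}
For $\nu>0$ and $v\in H^1$ define
\[
k_\nu(y)=g_x(1,y)+\nu g(1,y),\qquad
\ell_\nu(v)=(\nu+c/2)\,v(1)+\ip{k_\nu}{v}.
\]

\subsection{Observer design}

With $\tilde u=u-\hat u$, the observer of \cite[(17)--(20)]{BD} is
\begin{equation}\label{obs}
\begin{aligned}
\dot{\hat X}&=A\hat X+B\hat u(0)-D_rLC(X-\hat X),\\
\hat u_t&=\hat u_{xx}+c\hat u+k_\mu(x)\tilde u(1),\\
\hat u_x(0)&=0,\qquad \hat u_x(1)=U+q_2\tilde u(1).
\end{aligned}
\end{equation}

\begin{rem}\label{rem:k}
In \cite{BD} the injection gain $k$ is chosen so that the coefficient $\tilde k$
in equation (52) of that paper vanishes. By Appendix~B there, this means
$-k(x)=q(x,1)(q_2+q(1,1))+q_y(x,1)$, where $q(x,y)=-g(y,x)$. That is, $k=k_\mu$.
The integral equation (58), printed in \cite{BD} for the same purpose, disagrees
with that appendix and appears to be misprinted. We follow the appendix.
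\end{rem}

\subsection{Backstepping controller design}

Put $\hat Z=\Delta_r\hat X$. We allow any feedback of the form
\begin{equation}\label{U}
U=-q_2\tilde u(1)-\ell_\eta(\hat u)+\eta K\hat Z+\rho_r(\hat Z,\hat u),
\end{equation}
where $\rho_r$ is a linear functional on $\cH$ such that, for some $m\ge0$
independent of $r$,
\begin{equation}\label{rho}
|\rho_r(Z,v)|\le\frac mr\,(|Z|+\|v\|).
\end{equation}
The simplest choice is $\rho_r=0$. The feedback of \cite[(35)]{BD} is
\begin{equation}\label{UBD}
U=\Big(q_2-\eta-\frac c2\Big)\hat u(1)-q_2u(1)
+\ip{s_x(1,\cdot)+\eta s(1,\cdot)}{\hat u}+\big(\psi'(1)+\eta\psi(1)\big)\hat Z,
\end{equation}
where, for $0\le y\le x\le1$,
\begin{equation}\label{kernels}
\begin{aligned}
\psi''&=r^{-1}\psi A,&\qquad \psi(0)&=K,&\qquad \psi'(0)&=0,\\
s_{xx}-s_{yy}&=cs,& s(x,x)&=-cx/2,& s_y(x,0)&=-r^{-1}\psi(x)B .
\end{aligned}
\end{equation}

\begin{lem}\label{lem:BD}
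Problem \eqref{kernels} has a unique $C^2$ solution. The feedback \eqref{UBD} has
the form \eqref{U}--\eqref{rho}, with $m$ depending only on $n,c,K,\eta$.
\end{lem}

The proof is in Appendix~\ref{app:BD}. The kernels $s$ and $\psi$ play no further
role. The PDE with the feedback $-\ell_\nu$ is described by the bilinear form
\[
a_\nu(v,\varphi)=\ip{v'}{\varphi'}-c\ip{v}{\varphi}+\ell_\nu(v)\varphi(1),
\qquad v,\varphi\in H^1,
\]
which involves neither $r$ nor the ODE. The next lemma provides its steady state
and its Lyapunov operator.

\begin{lem}\label{lem:Q}
There are a function $\chi\in H^1$ with $\chi(0)=1$ and a positive self-adjoint
operator $Q$ on $L^2$, both depending only on $c$, with the following properties.
The operators $Q$ and $Q^{-1}$ are bounded on $L^2$ and on $H^1$. For each
$\nu>0$ there is $\alpha_\nu>0$ such that, for all $v\in H^1$,
\begin{equation}\label{Q}
a_\nu(\chi,v)=\nu v(1),\qquad
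a_\nu(v,Qv)\ge\alpha_\nu\|v\|_1^2,\qquad
a_\nu(Q^{-1}v,v)\ge\alpha_\nu\|v\|_1^2 .
\end{equation}
\end{lem}

The proof is in Appendix~\ref{app:Q}.

\subsection{Target closed-loop system}

From now on, $\lesssim$ denotes an inequality up to a constant that depends only
on
\begin{equation}\label{data}
n,\ c,\ \theta,\ K,\ L,\ \eta,\ q_2,\ m,
\end{equation}
and in particular not on $r$. Let $z=(X,u,\hat X,\hat u)\in W$ solve
\eqref{plant}, \eqref{obs}, \eqref{U}, and set
\[
\tilde Z=\Delta_r(X-\hat X),\qquad \xi=(\hat Z,\tilde Z)\in\R^{2n},\qquad
v=\hat u-\chi K\hat Z .
\]
For fixed $r$, the map $z\mapsto(\xi,v,\tilde u)$ is an isomorphism of
$\cH\times\cH$ onto $\R^{2n}\times L^2\times L^2$.

\paragraph{The slow part.}
We have $r\Delta_rA=A\Delta_r$, $r\Delta_rB=B$, $r\Delta_rD_rLC=LC\Delta_r$ and
$\hat u(0)=K\hat Z+v(0)$. Therefore
\begin{equation}\label{slow}
r\dot\xi=M\xi+R_0,\qquad
M=\begin{pmatrix}A+BK&-LC\\0&A+LC\end{pmatrix},\qquad
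R_0=\begin{pmatrix}Bv(0)\\ B\tilde u(0)+r\Delta_r\big(f(X)+B_1d_1\big)\end{pmatrix},
\end{equation}
and $M$ is Hurwitz. Since $\Delta_rX=\hat Z+\tilde Z$, Assumption~\ref{ass:f}
gives
\[
|(\Delta_rf(X))_i|\le\theta\sum_{j=i+2}^nr^{i-j}|\hat Z_j+\tilde Z_j|
\lesssim r^{-2}|\xi| .
\]
The matrix $r\Delta_r$ has norm $1$, so
\begin{equation}\label{R0}
|R_0|\lesssim r^{-1}|\xi|+\|v\|_1+\|\tilde u\|_1+D .
\end{equation}

\paragraph{The fast part.}
By \eqref{U}, $\hat u_x(1)=-\ell_\eta(\hat u)+\eta K\hat Z+\rho_r(\hat Z,\hat u)$.
Hence, for $\varphi\in H^1$,
\[
\ip{\hat u_t}{\varphi}+a_\eta(\hat u,\varphi)
=\big(\eta K\hat Z+\rho_r(\hat Z,\hat u)\big)\varphi(1)
+\tilde u(1)\ip{k_\mu}{\varphi}.
\]
Substitute $\hat u=v+\chi K\hat Z$. The term $\eta K\hat Z\varphi(1)$ cancels by
the first relation in \eqref{Q}, and we are left with
\begin{equation}\label{fast}
\ip{v_t}{\varphi}+a_\eta(v,\varphi)=R_1(\varphi)
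:=\rho_r(\hat Z,\hat u)\varphi(1)+\tilde u(1)\ip{k_\mu}{\varphi}
-K\dot{\hat Z}\ip{\chi}{\varphi}.
\end{equation}
By \eqref{rho} and the first row of \eqref{slow}, both $|\rho_r(\hat Z,\hat u)|$
and $|\dot{\hat Z}|$ are $\lesssim r^{-1}(|\xi|+\|v\|_1)$. Thus
\begin{equation}\label{R1}
|R_1(\varphi)|\lesssim\big(r^{-1}|\xi|+r^{-1}\|v\|_1+\|\tilde u\|_1\big)\|\varphi\|_1 .
\end{equation}

\paragraph{The PDE observer error.}
Subtracting \eqref{obs} from \eqref{plant} gives
\[
\tilde u_t=\tilde u_{xx}+c\tilde u-k_\mu\tilde u(1)+d_2,\qquad
\tilde u_x(0)=d_3,\qquad \tilde u_x(1)=-q_2\tilde u(1)+d_4 .
\]
In the weak form, $\tilde u(1)$ is multiplied by
$q_2\varphi(1)+\ip{k_\mu}{\varphi}=\ell_\mu(\varphi)$. So the form $a_\mu$
appears with its arguments exchanged:
\begin{equation}\label{error}
\ip{\tilde u_t}{\varphi}+a_\mu(\varphi,\tilde u)=R_2(\varphi)
:=\ip{d_2}{\varphi}+d_4\varphi(1)-d_3\varphi(0),
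\end{equation}
and
\begin{equation}\label{R2}
|R_2(\varphi)|\lesssim D\,\|\varphi\|_1 .
\end{equation}

\subsection{Stability analysis of the closed-loop system}

\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:d} and~\ref{ass:f} hold, let the gains satisfy
\eqref{gains}, and let $\rho_r$ satisfy \eqref{rho}. There is $r^*\ge1$,
depending only on \eqref{data}, such that the following holds for every
$r\ge r^*$.
\begin{enumerate}
\item[(i)] For every initial state in $\cH\times\cH$, the closed loop
\eqref{plant}, \eqref{obs}, \eqref{U} has a unique mild solution
$z=(X,u,\hat X,\hat u)\in C([0,\infty);\cH\times\cH)$.
\item[(ii)] There are $\kappa,\omega>0$, depending only on \eqref{data} and $r$,
such that for all $t\ge0$
\begin{equation}\label{main}
\|z(t)\|_{\cH\times\cH}^2\le\kappa e^{-2\omega t}\|z(0)\|_{\cH\times\cH}^2
+\kappa\int_0^te^{-2\omega(t-\tau)}D(\tau)^2\,d\tau .
\end{equation}
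In particular, \eqref{iss} holds with $\kappa_1=\sqrt\kappa$ and
$\kappa_2=\sqrt{\kappa/(2\omega)}$.
\end{enumerate}
By Lemma~\ref{lem:BD}, these conclusions apply to the feedback \eqref{UBD}.
\end{thm}

\begin{proof}
\textbf{First step: existence and uniqueness.}
For fixed $r$, the feedback \eqref{U} is linear in $z$ and bounded by a multiple
of $|z|_\infty$. Hence the weak form of the closed loop is \eqref{abstract} with
$j=2$, where $F(z)=(f(X),0,0,0)$, the disturbances make up $G$, and every term of
$b$ is bounded by a multiple of $|z|_\infty|\zeta|_\infty$. Theorem~\ref{thm:wp}
gives (i). It also gives $z\in W$, so \eqref{slow}--\eqref{R2} hold for almost
every $t$.

\medskip\noindent
\textbf{Second step: the Lyapunov function.}
Let $\alpha=\min(\alpha_\eta,\alpha_\mu)$, and let $P=P^T>0$ solve
$PM+M^TP=-2\alpha I$. Define $V$ and $N\ge0$ by
\[
2V=\xi^TP\xi+\ip{v}{Qv}+r\ip{\tilde u}{Q^{-1}\tilde u},\qquad
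N^2=r^{-1}|\xi|^2+\|v\|_1^2+r\|\tilde u\|_1^2 .
\]
Since $Q$ is self-adjoint on $L^2$ and bounded on $H^1$, the function
$\ip{v}{Qv}$ is locally absolutely continuous with derivative $2\ip{v_t}{Qv}$.
Indeed, this is clear for functions that are $C^1$ in time with values in $H^1$,
and it extends by density (Appendix~\ref{app:wp}). The same applies to $Q^{-1}$
and $\tilde u$. Use \eqref{slow}, take $\varphi=Qv$ in \eqref{fast}, and take
$\varphi=Q^{-1}\tilde u$ in \eqref{error}. By \eqref{Q},
\[
\dot V\le-\alpha N^2+r^{-1}\xi^TPR_0+R_1(Qv)+rR_2(Q^{-1}\tilde u).
\]

\medskip\noindent
\textbf{Third step: the choice of $r$.}
Insert $|\xi|\le r^{1/2}N$, $\|v\|_1\le N$ and $\|\tilde u\|_1\le r^{-1/2}N$ into
\eqref{R0}, \eqref{R1} and \eqref{R2}. As $r\ge1$, we get
\[
r^{-1}|\xi^TPR_0|\lesssim r^{-1/2}N(N+D),\qquad
|R_1(Qv)|\lesssim r^{-1/2}N^2,\qquad
r|R_2(Q^{-1}\tilde u)|\lesssim r^{1/2}ND .
\]
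Hence there are $c_1,c_2>0$, depending only on \eqref{data}, such that
\[
\dot V\le-\big(\alpha-c_1r^{-1/2}\big)N^2+c_1r^{1/2}ND,\qquad V\le c_2rN^2 .
\]
Let $r\ge r^*:=\max\{1,(2c_1/\alpha)^2\}$ and $\omega=\alpha/(8c_2r)$. By Young's
inequality,
\[
\dot V\le-\frac\alpha4N^2+\frac{c_1^2r}{\alpha}D^2
\le-2\omega V+\frac{c_1^2r}{\alpha}D^2 .
\]
For fixed $r$, the function $V$ is bounded above and below by positive multiples
of $\|z\|_{\cH\times\cH}^2$. Integration gives \eqref{main}.
\end{proof}

\begin{rem}
Theorem~\ref{thm:main} contains \cite[Theorem~12]{BD}. The gains chosen there
satisfy $\eta>1$ and $q_2>c/2+11/2$, so they are covered by \eqref{gains}. The
disturbances are measured there by a quadratic quantity, defined in (86) of that
paper, which dominates a positive multiple of $D^2$. So \eqref{iss} gives the
estimate stated there, with $\beta(a,t)$ a multiple of $ae^{-\omega t}$ and
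$\gamma(a)$ a multiple of $\sqrt a$. Both proofs take $r$ sufficiently large; we
do not compare the two thresholds.

In \cite{BD} the closed loop is represented by the transformed equations
(59)--(66). We have worked from the plant, the observer and the feedback
themselves. In particular, the output injection term, which appears in (32) of
\cite{BD} but not in (61), is retained in \eqref{fast}.
\end{rem}

\section{Conclusion}\label{sec:concl}

Under Assumptions~\ref{ass:d} and~\ref{ass:f}, the stabilization theorem of
Benabdallah and Dlala follows from a separation of time scales. The ODE gains and
the PDE gains are chosen independently, subject only to \eqref{gains}. The
nonlinearity and all couplings are then absorbed by the single condition
$r\ge r^*$. The case $\rho_r=0$ shows that, for large $r$, the explicit feedback
$U=-q_2\tilde u(1)-\ell_\eta(\hat u)+\eta K\Delta_r\hat X$ is already sufficient.
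As in \cite{BD}, the guaranteed decay rate is of order $1/r$.

\appendix

\section{Proof of Theorem \ref{thm:wp}}\label{app:wp}

We use Lions' theorem in the following form; see \cite[Chapters~1 and~3]{LM} and
\cite[Chapters~3 and~5]{Tanabe}. Let $\mathbb V\subset\mathbb H$ be separable
Hilbert spaces, with dense and continuous embedding. Let $\mathfrak a$ be a
bounded bilinear form on $\mathbb V$ such that
$\mathfrak a(z,z)\ge\delta\|z\|_{\mathbb V}^2-\lambda\|z\|_{\mathbb H}^2$ for
some $\delta>0$ and $\lambda\in\R$. Then, for $z_0\in\mathbb H$ and
$G\in L^2_\loc([0,\infty);\mathbb V')$, the problem
$\dot z+\mathfrak a(z,\cdot)=G$, $z(0)=z_0$ has a unique solution $z_G\in W$. It
is given by
\[
z_G(t)=S(t)z_0+\int_0^tS(t-\tau)G(\tau)\,d\tau,
\]
where $S$ is the $C_0$-semigroup associated with $\mathfrak a$, acting on
$\mathbb H$ and on $\mathbb V'$. Moreover, on each bounded time interval, $W$
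embeds continuously in the continuous $\mathbb H$-valued functions, and the
$\mathbb V$-valued $C^1$ functions are dense in $W$.

Take $\mathfrak a(z,\zeta)=\ip{z_x}{\zeta_x}+b(z,\zeta)$. By \eqref{agmon},
$|z|_\infty^2\le3\|z\|_{\mathbb H}\|z\|_{\mathbb V}$. So $\mathfrak a$ is bounded
and
\[
\mathfrak a(z,z)\ge\|z\|_{\mathbb V}^2-\|z\|_{\mathbb H}^2
-3\kappa_0\|z\|_{\mathbb H}\|z\|_{\mathbb V}
\ge\tfrac12\|z\|_{\mathbb V}^2-\big(1+\tfrac92\kappa_0^2\big)\|z\|_{\mathbb H}^2 .
\]
A mild solution of \eqref{abstract} is, by definition, a continuous
$\mathbb H$-valued solution of
\[
z(t)=z_G(t)+\int_0^tS(t-\tau)F(z(\tau))\,d\tau .
\]
Since $z_G$ is continuous and $F$ is Lipschitz on bounded sets, the contraction
principle gives a unique maximal solution, which is global unless it becomes
unbounded in finite time. The linear growth of $F$ and Gronwall's lemma exclude
this. Finally, $F(z)+G\in L^2_\loc([0,\infty);\mathbb V')$, so $z$ is Lions'
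solution for this right-hand side. Thus $z\in W$ and \eqref{abstract} holds. \qed

\section{Proof of Lemma \ref{lem:BD}}\label{app:BD}

Since $A^n=0$, the first line of \eqref{kernels} has the unique solution
\[
\psi(x)=\sum_{j=0}^{n-1}\frac{x^{2j}}{(2j)!}\,r^{-j}KA^j .
\]
Put $h=\psi B$ and consider the Duhamel integral
$\sigma(x,y)=\int_0^{x-y}J(x-\tau,y)h(\tau)\,d\tau$. By \eqref{J}, we have
$\sigma(x,x)=0$, $\sigma_y(x,0)=-h(x)$ and
\[
\sigma_{xx}-\sigma_{yy}=c\sigma+h(x-y)\,(J_x+J_y)(y,y)=c\sigma .
\]
By \eqref{g}, the function $s=-g+r^{-1}\sigma$ therefore solves the second line
of \eqref{kernels}. With this $s$, the feedback \eqref{UBD} is \eqref{U} with
\[
\rho_r(Z,v)=r^{-1}\ip{\sigma_x(1,\cdot)+\eta\sigma(1,\cdot)}{v}
+\big(\psi'(1)+\eta(\psi(1)-K)\big)Z .
\]
For $r\ge1$, the functions $h$, $\sigma$ and $\sigma_x$ are bounded uniformly in
$r$, while $\psi'(1)$ and $\psi(1)-K$ are $O(1/r)$. This proves \eqref{rho}.

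For uniqueness, let $w$ be the difference of two solutions $s$, and put
$e(x)=\int_0^x(w^2+w_x^2+w_y^2)\,dy$. We have $w=w_x+w_y=0$ on the diagonal and
$w_y(x,0)=0$. An integration by parts gives
$e'=2(1+c)\int_0^xww_x\,dy\le|1+c|\,e$. Since $e(0)=0$, it follows that $w=0$.
\qed

\section{Proof of Lemma \ref{lem:Q}}\label{app:Q}

Let $T=I+\Gamma$, where
\[
(\Gamma v)(x)=\int_0^xg(x,y)v(y)\,dy,\qquad
(\Gamma^*\varphi)(y)=\int_y^1g(x,y)\varphi(x)\,dx .
\]
Note that $(Tv)(0)=v(0)$ and $(T^*\varphi)(1)=\varphi(1)$ for $v,\varphi\in H^1$.
The Volterra bound $\|\Gamma^j\|\le(\max_{[0,1]^2}|g|)^j/(j-1)!$ shows that $T$,
and hence $T^*$, is invertible on $L^2$. Both $\Gamma$ and $\Gamma^*$ map $L^2$
boundedly into $H^1$. So $T$ and $T^{-1}=I-\Gamma T^{-1}$ are bounded on $H^1$,
and likewise $T^*$ and its inverse.

We claim the Green identity
\begin{equation}\label{green}
a_\nu(v,T^*\varphi)=\ip{(Tv)'}{\varphi'}+\nu\,(Tv)(1)\,\varphi(1),
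\qquad v,\varphi\in H^1 .
\end{equation}
By density in $H^1$, we may assume that $v\in C^2([0,1])$ and $v'(0)=0$. Put
$w=Tv$. Then $w'=v'+\frac{cx}{2}v+\int_0^xg_xv\,dy$, so
\[
w'(0)=0,\qquad w'(1)+\nu w(1)=v'(1)+\ell_\nu(v).
\]
Differentiate once more, and integrate $\Gamma(v'')$ by parts twice. By
\eqref{g},
\[
w''-T(v''+cv)=\Big(2\frac{d}{dx}g(x,x)-c\Big)v
+\int_0^x(g_{xx}-g_{yy}-cg)v\,dy+g(x,0)v'(0)-g_y(x,0)v(0)=0 .
\]
Consequently,
\begin{align*}
\ip{w'}{\varphi'}+\nu w(1)\varphi(1)
&=-\ip{w''}{\varphi}+\big(w'(1)+\nu w(1)\big)\varphi(1)\\
&=-\ip{v''+cv}{T^*\varphi}+\big(v'(1)+\ell_\nu(v)\big)(T^*\varphi)(1)
=a_\nu(v,T^*\varphi),
\end{align*}
which is \eqref{green}.

Now set $\chi=T^{-1}1$ and $Q=T^*T$. Then $\chi(0)=1$, and $Q$ has the stated
mapping properties. Taking $v=\chi$ in \eqref{green} gives
$a_\nu(\chi,T^*\varphi)=\nu(T^*\varphi)(1)$. As $T^*$ maps $H^1$ onto itself,
this is the first relation in \eqref{Q}. Taking $\varphi=Tv$ gives
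\[
a_\nu(v,Qv)=\|(Tv)'\|^2+\nu\,(Tv)(1)^2 .
\]
Since $\|w\|^2\le2w(1)^2+2\|w'\|^2$ for all $w\in H^1$, the right-hand side
dominates a positive multiple of $\|Tv\|_1^2$, and hence of $\|v\|_1^2$. This is
the second relation. Replacing $v$ by $Q^{-1}v$ in it, and decreasing
$\alpha_\nu$, gives the third. \qed

\end{document}
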